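# Nearly Optimal Iteration Counts for Shrinkage Methods on Gaussian Basis Pursuit and Random Linear Programs

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider the basis pursuit problem

$$\min\{\|x\|_1 : Ax=b\},$$

where $A\in\mathbb R^{m\times n}$ is Gaussian and $m/n$ stays away from $0$ and $1$. The vector $b$ measures a signal with Gaussian noise of known level. The signal lies within the noise level of a sparse vector below the Donoho–Tanner transition. The solution then has $m$ nonzeros and is nearly degenerate.

We analyze fixed-point continuation down to the noise level, followed by a restarted primal-dual shrinkage iteration. With any fixed probability less than one, the second phase reaches accuracy $\varepsilon$, relative to the noise, in $O(1/\varepsilon)$ iterations independently of $n$. It finds the optimal basis in $O(n\log n)$ iterations, with $O(n)$ working memory. The same bounds hold for Todd's Gaussian linear programs, where the previous bound for a restarted primal-dual method was $\tilde O(n^{2.5})$. In both models, every algorithm needs $\Omega(n)$ matrix-vector products to reach accuracy $n^{-4}$. The upper bounds follow from a new dimension-free error bound.

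**Keywords:** $\ell_1$ minimization, shrinkage, continuation, finite convergence, error bound, random linear programs.

# 1 Introduction

Sparse solutions of under-determined linear systems are commonly computed from

$$\min_x\ \|x\|_1+\frac\mu2\|Ax-b\|^2, \tag{1}$$

or from its limit as $\mu\to\infty$, the basis pursuit problem

$$\min_x\ \{\|x\|_1: Ax=b\}. \tag{2}$$

When $A$ is large and dense, one prefers methods that store a few vectors and use only products with $A$ and $A^\top$. A prototype is the fixed-point continuation (FPC) method of Hale, Yin and Zhang [10], which applies shrinkage iterations to (1) for increasing values of $\mu$. They showed that the signs of the shrinkage inputs settle on the active indices after finitely many steps. Under a rank or complementarity condition, a reduced Hessian then governs the rate.

## 1.1 The Large-$\mu$ Regime

Both guarantees deteriorate when the data are noisy and $\mu\to\infty$. The solution of (2) has exactly $m$ nonzeros, so the reduced Hessian comes from a square matrix. The smallest nonzero and the smallest dual slack are only about $1/n$ times their typical size. Problem (2) then behaves like a generic linear program, and the theory of sparse recovery does not say how long it takes to solve.

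## 1.2 Our Approach and Main Results

We ask two questions. How many iterations does a shrinkage method need in this regime? Is finding the optimal basis much harder than solving one linear system with it? For the two Gaussian models of Section 2, with $m$ proportional to $n$, we answer both up to a logarithmic factor.

On the side of upper bounds, the optimal basis is found in $O(n\log n)$ primal-dual iterations, and each further digit costs $O(n)$. Accuracy $\varepsilon$ costs $O(1/\varepsilon)$ iterations in every dimension. For basis pursuit, a continuation phase first removes the dynamic range of the signal at logarithmic cost. FPC alone, without a dual variable, needs $O(\varepsilon^{-3})$ iterations.

On the side of lower bounds, no algorithm reaches accuracy $n^{-4}$ with $m/3$ products, even with unlimited memory.

The underlying observation is that near-degeneracy helps. The optimal basis matrix has smallest singular value about $1/n$. However, an error of size $t$ per coordinate brings about $tn$ basic variables up against their sign constraints. These constraints act like extra equations and raise the effective singular value to $t$. We prove this at all scales $1/n\lesssim t\lesssim1$ at once, for the primal and the dual.

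## 1.3 Several Recent Results

Xiao and Zhang [20] proved global linear convergence of continuation under restricted eigenvalue conditions. Oymak, Recht and Soltanolkotabi [15] obtained rates for gradient projection up to the phase transition. These results concern sparse solutions, or accuracy down to the noise level. Li and Wei [12] found the limiting risk of (2) with noisy data.

For linear programs, the restarted primal-dual hybrid gradient method (PDHG) converges linearly, at a rate set by an instance-dependent constant [2]. Polynomial smoothed bounds for matrix games appear in [1]. The closest work is that of Xiong [21], on Todd's model [18]. For Gaussian data and $m$ proportional to $n$, it gives $\tilde O(n^{2.5})$ iterations to find the basis and $O(n)$ per digit thereafter. That analysis concerns restarts from averages and also covers sub-Gaussian data. We use the Halpern restarts of Lu and Yang [14]. Interior-point methods can use fewer arithmetic operations [6], but they store dense matrices.

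The algorithmic ingredients are therefore known, as is the idea of adding residuals back into (1) [22]. Our contribution is the analysis. It borrows the elimination of free columns from Rudelson and Vershynin [16], and the unrevealed Wishart block from Braverman et al. [4].

## 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_V$ for the orthogonal projection onto $V$, and $\mathbb R^I$ for the vectors supported on $I$. The vector $h$ is standard Gaussian, and $\mathrm w(S)=\mathbb E\sup_{u\in S}\langle h,u\rangle$ is the Gaussian width.

The parameters $\delta,K_0$ of Section 2 and a failure probability $\eta\in(0,1)$ are fixed, and $n$ is sufficiently large. Constants $C,C_1,\dots$ depend only on $\delta,K_0,\eta$, and $C$ may change from line to line.

We use the following facts about a matrix $G$ with independent standard normal entries.

- **(F1)** [9] If $G$ has $k$ rows and $S$ consists of unit vectors, then $\inf_S\|Gu\|\ge\sqrt{k-1}-\mathrm w(S)-s$ with probability at least $1-e^{-s^2/2}$.
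- **(F2)** (Chevet's inequality and concentration [9].) If $Q$ is fixed and $S$ lies in the unit ball, then $\sup_S\|QGu\|\le\|Q\|_F+\|Q\|(\mathrm w(S)+s)$ with the same probability.
- **(F3)** [11, Prop. 10.4] If $G$ is $(r+k)\times r$ with $k\ge4$, then $\|G^+\|\le C\sqrt{r+k}/k$ and $\|G^+\|_F\le C\sqrt{r/k}$ with probability at least $1-e^{-k}$.
- **(F4)** [17] If $G$ is $r\times r$, then $\|G^{-1}\|_F\le C\sqrt r$ with probability at least $1-\eta$.

Section 2 introduces the models and Section 3 the algorithm. Section 4 states the results, and Section 5 contains the longer proofs. Section 6 concludes.

# 2 Optimality and the Optimal Basis

Both problems have the form

$$\min_x\{\phi(x):Ax=b\}. \tag{3}$$

Throughout, $A$ has independent $N(0,1/n)$ entries and $\delta\le m/n\le1-\delta$. With probability $1-o(1)$ its singular values lie in $[1/C,2]$, and we use this without further comment.

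**Assumption 1** (Basis pursuit). *Here $\phi=\sigma\|\cdot\|_1$ with $\sigma>0$, and $b=Ax_s+\xi$ with $\xi\sim N(0,\sigma^2I)$ independent of $A$. The signal $x_s$ is deterministic, and some $\bar x$ satisfies*

$$\|x_s-\bar x\|\le K_0\sigma\sqrt n,\qquad \psi(\|\bar x\|_0/n)\le m/n-\delta,$$

*where $\psi(u)=\inf_{\alpha\ge0}\{u(1+\alpha^2)+(1-u)\mathbb E(|h_1|-\alpha)_+^2\}$.*

The function $\psi$ is the Donoho–Tanner curve [7]. The nonzeros of $\bar x$ may be arbitrarily large. The choice $\bar x=0$ covers dense signals with bounded signal-to-noise ratio.

**Assumption 2** (Linear programming [18]). *Fix a set $B$ of $m$ indices, its complement $N$, and $\hat y$ with $\|\hat y\|\le K_0\sqrt n$. Let $\hat x\in\mathbb R^B$ and $\hat s\in\mathbb R^N$ have independent $|N(0,1)|$ entries, independent of $A$. Set $b=A\hat x$ and $c=A^\top\hat y+\hat s$. Let $\phi(x)=c^\top x$ for $x\ge0$ and $+\infty$ otherwise, and put $\sigma=1$.*

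A pair $z=(x,y)$ is optimal when its residual vanishes:

$$\rho(z):=\big(\|Ax-b\|^2+\operatorname{dist}(A^\top y,\partial\phi(x))^2\big)^{1/2}=0.$$

By general position, there is almost surely a unique optimal pair $z^*=(x^*,y^*)$. It is strictly complementary, and $B=\operatorname{supp}(x^*)$ has $m$ elements. Let $N$ be the complement of $B$ and $q^*=A^\top y^*$. Dividing $x,y,b$ by $\sigma$, **we take $\sigma=1$ in all proofs** and in the rest of this section.

**Definition 1.** *The margins $a_i>0$ and orientations $\chi_i=\pm1$ are as follows.*

- *For $i\in B$, let $a_i=|x_i^*|$ and $\chi_i=\operatorname{sgn}x_i^*$.*
- *For $i\in N$ under Assumption 1, let $a_i=1-|q_i^*|$ and $\chi_i=-\operatorname{sgn}q^*_i$.*
- *For $i\in N$ under Assumption 2, let $a_i=\hat s_i$ and $\chi_i=-1$.*

*Define*

$$\Gamma(\Delta)=\sum_{i\in N}a_i|\Delta_i|+\sum_{i\in B}(-\chi_i\Delta_i-a_i)_+,$$

*and let $\Gamma'$ be the same expression with $B$ and $N$ exchanged.*

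**Lemma 2.1.** *If $q\in\partial\phi(x)$, then*

$$\Gamma(x-x^*)+\Gamma'(q-q^*)\le\langle q-q^*,x-x^*\rangle. \tag{4}$$

*Proof.* The sum over $N$ in $\Gamma'$ vanishes, because $q$ is dual feasible. Under Assumption 1, an index $i\in N$ contributes $|x_i|-q_i^*x_i\ge a_i|x_i|$ to the right side. An index $i\in B$ contributes $a_i|q_i-q_i^*|+2(-\chi_ix_i)_+$. Under Assumption 2, the right side equals $\hat s^\top x+(c-q)^\top\hat x$, which equals the left side. □

# 3 A Fixed-Point Algorithm

Let $s_\nu(x)=\operatorname{sgn}(x)\odot\max\{|x|-\nu,0\}$ be the shrinkage operator, and let $\tau=1/4$. The iteration of [10] for (1) is

$$x\leftarrow s_{\tau/\mu}\big(x-\tau A^\top(Ax-b)\big). \tag{5}$$

The PDHG map [5] is $\mathcal T(x,y)=(x^+,y^+)$, where

$$x^+=\operatorname{prox}_{\tau\phi}(x+\tau A^\top y),\qquad y^+=y+\tau\big(b-A(2x^+-x)\big). \tag{6}$$

The proximal map is $s_{\tau\sigma}$ under Assumption 1 and $(\cdot-\tau c)_+$ under Assumption 2. Rearranging (6) gives

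$$M(z-\mathcal Tz)\in\tau\begin{pmatrix}\partial\phi(x^+)-A^\top y^+\\Ax^+-b\end{pmatrix},\qquad M=\begin{pmatrix}I&\tau A^\top\\\tau A&I\end{pmatrix}. \tag{7}$$

The eigenvalues of $M$ lie in $[1/2,3/2]$. Hence $\mathcal T$ is a resolvent, and so non-expansive, in the norm $\|z\|_M=(z^\top Mz)^{1/2}$. Put $r(z)=\|z-\mathcal Tz\|_M$. By (7), $\rho(\mathcal Tz)\le Cr(z)$.

**Algorithm 1.** Set $x=0$.

*Phase I (basis pursuit only).* Let $j_0\ge0$ be the least integer with $2^{j_0}\sigma\sqrt n\ge\|b\|$. For $\mu=2^j/\sigma$, $j=-j_0,\dots,0$, perform $N_0$ steps of (5).

*Phase II.* Set $z^0=(x,0)$ and repeat the following epoch. Iterate

$$z^{k+1}=\frac{z^0+(k+1)\mathcal Tz^k}{k+2}$$

until $r(z^k)\le r(z^0)/2$, and then replace $z^0$ by $z^k$.

Each iteration uses a bounded number of matrix-vector products and stored vectors. Within an epoch, non-expansiveness and Lieder's bound [13] give

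$$\|z^k-z^*\|_M\le\|z^0-z^*\|_M,\qquad r(z^k)\le\frac{2\|z^0-z^*\|_M}{k+1}. \tag{8}$$

# 4 Convergence Analysis

## 4.1 Continuation to the Noise Level

The first lemma uses standard arguments (compare [15, 19, 20]). It provides the starting point for Phase II.

**Lemma 4.1.** *Under Assumption 1, with probability $1-o(1)$, we have $\|x^*-\bar x\|+\|y^*\|\le C\sigma\sqrt n$. If $N_0\ge C$, each stage of Phase I ends with $\|x-\bar x\|\le C\sqrt n/\mu$.*

*Proof.* Let $\gamma(\Delta)=\max\{\langle q,\Delta\rangle:q\in\partial\|\bar x\|_1\}$. Then

$$-\sqrt n\|\Delta\|\le\gamma(\Delta)\le\|\bar x+\Delta\|_1-\|\bar x\|_1.$$

By Assumption 1, some $\alpha\le C$ has $\mathbb E\operatorname{dist}(h,\alpha\partial\|\bar x\|_1)^2\le m-\delta n/2$. Every unit vector $\Delta$ satisfies $\langle h,\Delta\rangle\le\operatorname{dist}(h,\alpha\partial\|\bar x\|_1)+\alpha\gamma(\Delta)$. So for large $C_1$, the unit vectors with $\gamma(\Delta)\le\sqrt n/C_1$ form a set of width at most $\sqrt m-\sqrt n/C$. By (F1), $\|A\Delta\|\ge1/C$ on this set. It follows that for all $\Delta$,

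$$\|\Delta\|/C_1\le(\|\bar x+\Delta\|_1-\|\bar x\|_1)/\sqrt n+C\|A\Delta\|. \tag{9}$$

The vector $e=b-A\bar x$ has norm at most $C\sqrt n$, and $\bar x+A^+e$ is feasible. Hence $\|x^*\|_1\le\|\bar x\|_1+Cn$, and (9) gives $\|x^*-\bar x\|\le C\sqrt n$. Also $\|y^*\|\le C\|q^*\|\le C\sqrt n$.

Now let $\lambda=1/\mu\ge1$ and $F(x)=\lambda\|x\|_1+\frac12\|Ax-b\|^2$. Inserting (9) and minimizing over $\|A\Delta\|$ gives

$$F(\bar x+\Delta)-F(\bar x)\ge\lambda\sqrt n\|\Delta\|/C_1-C\lambda^2n.$$

After $N_0$ steps from $x^0$, we have $F(x)-F(\bar x)\le2\|x^0-\bar x\|^2/N_0$ [3, Ch. 10]. Therefore

$$\|x-\bar x\|\le C_2\lambda\sqrt n+C_2\|x^0-\bar x\|^2/(N_0\lambda\sqrt n).$$

For $R\ge2C_2$ and $N_0\ge8C_2R$, a stage thus reduces the error from $2R\lambda\sqrt n$ to $R\lambda\sqrt n$. The first stage starts within this range for a constant $R$, since $\|\bar x\|\le C\|A\bar x\|\le C(\|b\|+\|e\|)$ with probability $1-o(1)$. □

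## 4.2 Global and Finite Convergence

The following error bound is the core of the paper. Its proof is given in Section 5.

**Theorem 4.1** (Error bound). *Under Assumption 1 or 2, the following holds with probability at least $1-\eta$. All margins (normalized to $\sigma=1$) are at least $1/(Cn)$, and every $z$ with $\rho(z)\le\sigma\sqrt n/C$ satisfies*

$$\|z-z^*\|\le C\min\Big\{n\rho(z),\ \big(\sigma\sqrt n\,\rho(z)\big)^{1/2}\Big\}. \tag{10}$$

**Theorem 4.2** (Iteration bounds). *Under Assumption 1 or 2, and with $N_0\ge C$, Algorithm 1 has the following properties with probability at least $1-\eta$.*

*i. Phase I, if present, takes at most $CN_0\log\big(2+\|x_s\|/(\sigma\sqrt n)\big)$ iterations.*

*ii. For every $\varepsilon\in(0,1]$, the points $x^+$ of Phase II satisfy $\|x^+-x^*\|\le\varepsilon\sigma\sqrt n$ from iteration $N(\varepsilon)$ on, where*

$$N(\varepsilon)=\begin{cases}C/\varepsilon,&\varepsilon\ge1/n,\\[2pt]Cn\log\dfrac2{n\varepsilon},&\varepsilon<1/n.\end{cases}$$

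*iii. From iteration $Cn\log n$ of Phase II on, $\operatorname{sgn}(x^+)=\operatorname{sgn}(x^*)$.*

*Proof.* Part i follows from $\|b\|\le2\|x_s\|+2\sqrt n$.

Let $D_j$ and $r_j$ be the values of $\|z^0-z^*\|_M$ and $r(z^0)$ in epoch $j$. Then $D_0\le C\sqrt n$, by Lemma 4.1 or directly from Assumption 2. By (8), $D_j$ does not increase. Also $r_{j+1}\le r_j/2$ and $r_j\le2D_j$.

Apply Theorem 4.1 to $\mathcal Tz^0$ when $r_j\le\sqrt n/C$, and use $D_j\le C\sqrt n$ otherwise. This gives

$$D_j\le Cr_j\min\{n,(\sqrt n/r_j)^{1/2}\}. \tag{11}$$

By (8), epoch $j$ therefore has at most $C\min\{n,(\sqrt n/r_j)^{1/2}\}$ iterations.

For $\varepsilon\ge1/n$, (11) gives the required accuracy once $r_j\le\varepsilon^2\sqrt n/C$. The lengths of the earlier epochs are dominated by a geometric series with sum $C/\varepsilon$. In particular, $r_j\le n^{-3/2}$ after $Cn$ iterations. For $\varepsilon<1/n$ we need $r_j\le\varepsilon/(C\sqrt n)$. This takes $C\log(2/(n\varepsilon))$ more epochs, each of length at most $Cn$. All later points remain within $M$-distance $D_j$ of $z^*$, which proves ii.

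At $z^*$, the $i$-th input of the proximal map in (6) is at distance at least $\tau a_i$ from a threshold. The signs are thus correct once $D_j\le1/(Cn)$, which proves iii. □

The error bound also applies to FPC without any dual variable.

**Corollary 4.1.** *Under Assumption 1, continue Phase I through $\mu=2^j/\sigma$, $j=1,2,\dots$, with $\lceil N_02^{3j/2}\rceil$ steps of (5) in stage $j$, where $N_0\ge C$. With probability at least $1-\eta$, stage $j$ ends with $\|x-x^*\|\le C2^{-j/2}\sigma\sqrt n$. Accuracy $\varepsilon\sigma\sqrt n$ thus costs $O(N_0\varepsilon^{-3})$ further steps.*

*Proof.* The proof of Lemma 4.1 covers any bounded number of further stages, so assume that $\lambda=1/\mu$ is below a small constant. Pair each $x$ with $y=(b-Ax)/\lambda$. If $\operatorname{dist}(A^\top y,\partial\|x\|_1)\le\lambda\sqrt n$, then $\|y\|\le C\sqrt n$ and $\rho(x,y)\le C\lambda\sqrt n$. Theorem 4.1 then gives $\|x-x^*\|\le C_1\sqrt{\lambda n}$. This applies in particular to a minimizer $x_\lambda$ of (1).

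Suppose that a stage starts within $R\sqrt{\lambda n}$ of $x^*$. Its $k$-th step has length at most $2\|x^0-x_\lambda\|/k$ [3, Thm. 10.27]. At the end of the stage,

$$\operatorname{dist}(A^\top y,\partial\|x\|_1)\le\frac{C(R+C_1)\sqrt{\lambda n}}{\lambda\cdot N_0\lambda^{-3/2}}\le\lambda\sqrt n$$

for large $N_0$. Any constant $R\ge\sqrt2C_1$ that covers the initial stages closes the induction. □

## 4.3 A Lower Bound

**Theorem 4.3.** *Under Assumption 1 or 2, consider any randomized algorithm that knows $b$, the function $\phi$ and the model parameters. Suppose it makes at most $m/3$ adaptive products with $A$ or $A^\top$. Its output satisfies $\|x-x^*\|\le\sigma n^{-4}$ with probability $o(1)$.*

## 4.4 Discussion

At accuracy $\sigma n^{-4}$, Phase II takes $O(n\log n)$ iterations, so it is optimal up to one logarithm. The factor $n$ in (10) cannot be reduced, because $\sigma_{\min}(A_B)$ is of order $1/n$ under Assumption 2.

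Bounds based on the smallest margin, such as those in [10] and [21], charge every stage of the computation for the single worst coordinate. Theorem 4.1 instead uses the whole distribution of margins.

We do not claim that the rates $1/\varepsilon$ and $\varepsilon^{-3}$ are optimal.

# 5 Proofs of Convergence Results

## 5.1 Two Estimates for Random Subspaces

In this subsection $B$ and $N$ partition $d\in\{n,n+1\}$ indices, with $|B|=m$ and $|N|=l$. The margins $a_i\in(0,\infty]$ and orientations $\chi_i$ are fixed, and $\infty\cdot0=0$.

**Definition 2.** *The margins are $K$-regular if, in each of $B$ and $N$, the $k$-th smallest margin is at least $k/(Kn)$ for all $k$, and at most $Kk/n$ for $k\le n/K$.*

**Definition 3.** *Let $w=p=0$ (type $\beta=0$), or let $w\perp p$ with $w_N\ne0\ne p_B$ (type $\beta=2$). Put*

$$H=\{w,p\}^\perp,\qquad U=P_H(\mathbb R^B\cap p^\perp),\qquad U'=P_H(\mathbb R^N\cap w^\perp),$$

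*so that $H=U\oplus U'$ orthogonally. A random subspace has type $\beta$ if*

$$W=\mathbb Rw\oplus\{u-Xu:u\in U'\},$$

*where $X:U'\to U$ has density proportional to $\det(I+X^\top X)^{-d/2}$.*

The definition is symmetric: $W^\perp$ has the same type, with $(B,w)$ and $(N,p)$ exchanged.

There is a Gaussian description as well. Let $G=[G_U,G_{U'}]$ be a standard Gaussian map on $H$ with $\dim U$ rows, reweighted by $|\det G_U|^\beta$. Substitute $G_{U'}=G_UX$ and integrate out $G_U$. The density of $X=G_U^{-1}G_{U'}$ is then $\det(I+XX^\top)$ to the power $-(\dim H+\beta)/2=-d/2$, up to a constant. So we may take

$$W=\mathbb Rw\oplus\ker G.$$

In particular, type $0$ is the uniform distribution. The reweighting adds $\beta$ degrees of freedom to the Wishart matrix $G_U^\top G_U$.

For type $2$ we need one more condition.

**(R)** There are unit vectors $\omega\in\mathbb R^N$ and $\omega'\in\mathbb R^B$ with $\langle\omega,w\rangle\ge\|w\|/K$ and $\langle\omega',p\rangle\ge\|p\|/K$. Their $i$-th entries are at most $Ka_i/\sqrt n$ in magnitude, and vanish when $a_i<1/K$.

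**Proposition 5.1.** *Let the margins be $K$-regular. Let $W$ have type $0$, or type $2$ with (R). With probability at least $1-\eta$, every $\Delta$ satisfies, with $\varrho=\operatorname{dist}(\Delta,W)$,*

$$\|\Delta\|\le C\Big(\frac\varrho t+\frac{\Gamma(\Delta)}{t^2\sqrt n}+t\sqrt n\Big) \tag{12}$$

*for each $t=k/n$ with $k$ a power of two in $[C_1,n/C_1]$, and also*

$$\|\Delta\|\le C\big(n\varrho+n^{3/2}\Gamma(\Delta)\big). \tag{13}$$

*Here the constants may also depend on $K$.*

*Proof.* Let $\hat w,\hat p$ be the normalized vectors. For type $0$, delete all terms containing $w$, $p$ or $\omega$. We may assume $\Gamma(\Delta)<\infty$. Write

$$\Delta=P_H\Delta+\theta_1\hat w+\theta'\hat p,\qquad|\theta'|\le\varrho.$$

By (R), $|\langle\omega,\Delta\rangle|\le K\Gamma(\Delta)/\sqrt n$. Pairing the decomposition with $\omega$ bounds $\theta_1$, and gives

$$\|\Delta\|\le C\big(\|P_H\Delta\|+\varrho+\Gamma(\Delta)/\sqrt n\big). \tag{14}$$

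With probability $1-o(1)$ we have $\|G\|\le C\sqrt n$, and then $\|GP_H\Delta\|\le C\sqrt n\,\varrho$.

*Step 1: splitting at scale $t$.* Let $M_0=\lceil400K^2\rceil$. Among the $M_0k$ smallest margins in $B$, let $J$ consist of the $k$ indices with smallest $|w_i|$. Then

$$a_i\le KM_0t\quad(i\in J),\qquad\|\hat w_J\|\le1/(20K).$$

For large $C_1$, the set $J$ avoids the support of $\omega'$. So $p_{B\setminus J}\ne0$ for type $2$, and in both types

$$U_0=P_H(\mathbb R^{B\setminus J}\cap p^\perp)$$

has codimension $k$ in $U$.

Write $P_H\Delta=v+u$, with $v\in U_0$ and $u\in H\ominus U_0$. The vector $u_{B\setminus J}$ is a multiple of $p_{B\setminus J}$, and $v$ agrees with a multiple of $\hat w$ on $J\cup N$. Hence, for some $\theta$,

$$\Delta=u+\theta\hat w+\theta'\hat p\quad\text{on }J\cup N. \tag{15}$$

Define

$$E=|\theta'|+\frac{\Gamma(\Delta)}{t\sqrt k}+t\sqrt k.$$

Both $u$ and $E$ are deterministic functions of $\Delta$. Pairing (15) with $\omega$ gives $|\theta|\le K\|u\|+CE$, and so

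$$\|\Delta_J\|\le1.05\|u\|+CE,\qquad\|\Delta_N\|\le(1+K)\|u\|+CE. \tag{16}$$

*Step 2: a width estimate.* Let $\gamma=L/t$, with a constant $L\ge3$ to be chosen. Put

$$\zeta_i=(|h_i|-\gamma a_i)_+\ \ (i\in N),\qquad\zeta_i=(\chi_ih_i)_++(-\chi_ih_i-\gamma)_+\ \ (i\in J).$$

For $i\in N$ we have $h_i\Delta_i\le\gamma a_i|\Delta_i|+\zeta_i|\Delta_i|$. For $i\in J$, considering the two signs of $\chi_i\Delta_i$ gives

$$h_i\Delta_i\le a_i|h_i|+\gamma(-\chi_i\Delta_i-a_i)_++\zeta_i|\Delta_i|.$$

Summing,

$$\sum_{J\cup N}h_i\Delta_i\le\gamma\Gamma(\Delta)+\sum_Ja_i|h_i|+\|\zeta_J\|\|\Delta_J\|+\|\zeta_N\|\|\Delta_N\|. \tag{17}$$

The first two terms are at most $E$ times a random variable of mean $C\sqrt k$. Next, $\mathbb E\|\zeta_J\|^2\le0.51k$, which reflects the sign constraints on $J$. By regularity,

$$\mathbb E\|\zeta_N\|^2\le\sum_{j\ge1}\mathbb E\Big(|h_1|-\frac{Lj}{Kk}\Big)_+^2\le\frac{Kk}L.$$

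By (15), $\langle h,u\rangle$ differs from the left side of (17) by three terms. Each is the inner product of $h$ with a fixed vector of norm at most one, and their coefficients are at most $\|u\|$, $|\theta|$ and $|\theta'|$.

Now use (16), noting that $1.05\sqrt{0.51}<0.75$. Choose $L$ large and then $C_1$ large. We obtain nonnegative random variables $Y_1,Y_2$, not depending on $\Delta$, such that

$$\langle h,u\rangle\le Y_1\|u\|+Y_2E,\qquad\mathbb EY_1\le0.8\sqrt k,\qquad\mathbb EY_2\le C\sqrt k.$$

Let $\Delta$ vary. For a large constant $C_2$, the deterministic sets

$$S=\{u/\|u\|:\|u\|\ge C_2E\},\qquad S'=\{u/(\|u\|+E)\}$$

satisfy $\mathrm w(S)\le0.85\sqrt k$ and $\mathrm w(S')\le C\sqrt k$.

*Step 3: proof of (12).* Let $G_0=G|_{U_0}$, and let $Q$ project onto the $k$-dimensional complement of its range. The weight factors as

$$|\det G_U|=\det(G_0^\top G_0)^{1/2}\,\big|\det(QG|_{U\ominus U_0})\big|.$$

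So $G_0$ has the singular values of a Gaussian matrix with $k+\beta$ more rows than columns. By (F3), with probability at least $1-e^{-k}$,

$$\|G_0^+\|\le C\sqrt n/k,\qquad\|G_0^+\|_F\le C/\sqrt t.$$

Condition on $G_0$. On $H\ominus U_0$, the map $(I-Q)G$ is standard Gaussian. Hence (F2) gives, with probability at least $1-e^{-k/2}$, for all $\Delta$,

$$\|G_0^+Gu\|\le C(\|u\|+E)/\sqrt t. \tag{18}$$

On the same space, $QG$ is a Gaussian map with $k$ rows, reweighted for type $2$ by the squared determinant of a $k\times k$ block. This density has second moment $\prod_{i\le k}(i+2)/i\le(k+2)^2$. By (F1) and the Cauchy–Schwarz inequality,

$$\inf_{u\in S}\|QGu\|\ge\sqrt k/20$$

except with probability $(k+2)e^{-k/1600}$.

Since $QGu=QGP_H\Delta$, either $\|u\|<C_2E$ or $\|u\|\le C\varrho/\sqrt t$. Finally $v=G_0^+GP_H\Delta-G_0^+Gu$, so (18) gives

$$\|v\|+\|u\|\le C\big(\varrho/t+E/\sqrt t\big).$$

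With (14), this is (12). The failure probabilities are summable over $k$, and their sum is below $\eta/2$ for large $C_1$.

*Step 4: proof of (13).* Now write $P_H\Delta=v+u$ with $v\in U$ and $u\in U'$. The map $\Delta\mapsto v+Xu$ vanishes on $W$, so $\|v+Xu\|\le(1+\|X\|)\varrho$.

For $j\in N$, let $f_j=e_j-p_jp_B/\|p_B\|^2$. By (R), $\|f_j\|\le1+K$. The vector

$$\Delta-\sum_{j\in N}\Delta_jf_j-\langle p,\Delta\rangle\,p_B/\|p_B\|^2$$

lies in $\mathbb R^B\cap p^\perp$, which $P_{U'}$ annihilates. Thus $u$ is within $K\varrho$ of $\sum_N\Delta_jP_{U'}f_j$. Consequently,

$$\|u\|\le C(\varrho+n\Gamma(\Delta)),\qquad\|Xu\|\le K\|X\|\varrho+\Gamma(\Delta)\max_{j\in N}\frac{\|XP_{U'}f_j\|}{a_j}.$$

We have $\|G_U^{-1}\|_F^2\le Cn$ with probability at least $1-\eta/8$. This is (F4) for type $0$; for type $2$, the mean is $m-1$. Regularity gives $\sum_Na_j^{-2}\le Cn^2$. Given $G_U$, we therefore have

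$$\mathbb E\|X\|_F^2\le Cn^2,\qquad\mathbb E\sum_{j\in N}\|XP_{U'}f_j\|^2/a_j^2\le Cn^3.$$

Markov's inequality and (14) now give (13). □

## 5.2 The Law of the Optimal Basis

Under Assumption 1, the optimal basis depends on $A$. The next lemma describes this dependence exactly.

**Lemma 5.1.** *Let $W\subset\mathbb R^d$ be a uniformly distributed subspace of dimension $l$. Fix nonzero vectors $w_N$ and $p_B$, and let $w\in W$ and $p\in W^\perp$ be their almost surely unique extensions. Given $(w,p)$, the subspace $W$ has type $2$. On the hyperplane $\langle w,p\rangle=0$, the pair $(w_B,p_N)$ has density proportional to*

$$\|w\|^{-(m+1)}\|p\|^{-(l+1)}(1+\kappa^2),\qquad\kappa=-\frac{\langle p_B,w_B\rangle}{\|p_B\|\|w_N\|}. \tag{19}$$

*Proof.* The subspace $W$ is spanned by the columns of $\binom{-T}{I}$, where $T$ has density proportional to $\det(I+T^\top T)^{-d/2}$. After rescaling $w,p$ and rotating within $\mathbb R^B$ and $\mathbb R^N$, we may assume that $w_N$ and $p_B$ are first coordinate vectors. Write

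$$T=\begin{pmatrix}\kappa&r^\top\\s&T'\end{pmatrix}.$$

Then $w_B=-(\kappa,s)$ and $p_N=(\kappa,r)$.

The first spanning column is $w$. Project the others onto $H=U\oplus U'$. Their $U'$-components do not depend on $T'$, and have Gram matrix $\Sigma'=I+rr^\top/(1+\kappa^2)$. The projection of $\mathbb R^B\cap p^\perp$ onto $U$ has Gram matrix $\Sigma=I-ss^\top/\|w\|^2$. Hence, in suitable orthonormal bases,

$$X=\Sigma^{1/2}(T'-T_0)\Sigma'^{-1/2},$$

where $T_0$ depends only on $(\kappa,r,s)$. Taking Gram determinants,

$$\det(I+T^\top T)=\|w\|^2\det\Sigma'\,\det(I+X^\top X).$$

So $X$ has the required conditional density. The change of variables contributes the factor $(\det\Sigma)^{-(l-1)/2}(\det\Sigma')^{(m-1)/2}$. Substituting $\det\Sigma=(1+\kappa^2)/\|w\|^2$ and $\det\Sigma'=\|p\|^2/(1+\kappa^2)$ gives (19). □

To apply the lemma, add an index $0$ to $N$, with column $\xi/\sqrt n$ and margin $a_0=\infty$. The enlarged matrix $\tilde A$ has independent $N(0,1/n)$ entries, so $W=\ker\tilde A$ is uniform. Put

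$$w=(-\sqrt n,\ x^*-x_s)\in W,\qquad p=\tilde A^\top y^*\in W^\perp.$$

A candidate basis $B$ with signs $p_B$ determines $w_N$. It is optimal exactly when $\operatorname{sgn}(x_{s,B}+w_B)=p_B$ and $|p_j|<1$ for $j\in N\setminus\{0\}$. These conditions involve only $(w,p)$. Therefore, **given the optimal basis and $(w,p)$, the subspace $W$ has type $2$.** Given the optimal basis and its signs, $(w,p)$ has the density (19) restricted to these conditions.

**Lemma 5.2.** *Under Assumption 1, there is $K=K(\delta,K_0,\eta)$ such that, with probability at least $1-\eta$, the margins are $K$-regular and (R) holds.*

*Proof.* By Lemma 4.1, the event $\|x^*-\bar x\|\le C\sqrt n$ has probability $1-o(1)$, and on it $\|w\|\le C\sqrt n$. Since $\psi(u)\ge u$, at least $\delta n$ basic indices lie outside $\operatorname{supp}(\bar x)$. For a large constant $C_1\ge1$, at least $\delta n/2$ of them have $|x_i^*|,|x_{s,i}|\le C_1$.

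Let $I=\{i\in B:|x_i^*|\le C_1\}$. Condition on $B$, its signs, $I$ and $x^*_{B\setminus I}$. The remaining variables range over a box:

$$|x_i^*|\in(0,C_1]\ \ (i\in I),\qquad p_j\in(-1,1)\ \ (j\in N\setminus\{0\}).$$

We need only consider boxes that meet the event above. Throughout such a box, $\sqrt n\le\|w\|\le C\sqrt n$ and $\|p\|^2\ge m$. Also

$$p_0=n^{-1/2}\sum_{i\ge1}p_iw_i,\qquad|p_0|\le C\sqrt n.$$

Differentiating the logarithm of (19) shows that its derivative in the $i$-th variable is at most

$$\Lambda_i=C(1+|x_{s,i}|)$$

in magnitude. On these indices $|x_{s,i}|\le|w_i|+C_1$, so $\sum_i\Lambda_i\le Cn$. In each of $I$ and $N$, at least $n/C$ indices have $\Lambda_i\le C$.

Given all the other variables, the event $a_i\le u$, for $u\le1$, thus has probability at most $C\Lambda_iu$. For the indices with bounded $\Lambda_i$, it has probability at least $u/C$. Margins in $B\setminus I$ exceed $1$.

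A union bound over sets of $k$ indices shows that the $k$-th smallest margin is below $k/(Kn)$ with probability at most

$$(Ck/K)^k/k!\le(Ce/K)^k.$$

For $k\le n/K$, the number of margins below $Kk/n$ dominates a binomial variable with mean $Kk/C$. It is less than $k$ with probability at most $e^{-Kk/C}$. Summing over $k$ proves regularity for large $K$.

For (R), take $\omega=-e_0$. Let $\omega'$ be the normalized restriction of $p$ to the half of $B$ with the largest margins. These margins are at least $\delta/(2K)$, and $\|w\|,\|p\|\le C\sqrt n$. So (R) holds after enlarging $K$. □

## 5.3 Proof of Theorem 4.1

Under Assumption 2, $W=\ker A$ has type $0$ and is independent of the margins. The margins are independent half-normal variables, so they are regular by the counting argument of Lemma 5.2. Under Assumption 1, we use Section 5.2. In both cases, Proposition 5.1 applies to $(W,\Gamma)$ and, by symmetry, to $(W^\perp,\Gamma')$. We use it with a fixed fraction of $\eta$. Regularity gives the stated bound on the margins.

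Let $q$ be the point of $\partial\phi(x)$ nearest to $A^\top y$. Put $\rho=\rho(z)$, $R=\|z-z^*\|$, and let $\Delta x,\Delta y,\Delta q$ be the differences from $x^*,y^*,q^*$. Under Assumption 1, set $\Delta x_0=0$ and $\Delta q_0=(\tilde A^\top\Delta y)_0$. Then

$$\operatorname{dist}(\Delta x,W)+\operatorname{dist}(\Delta q,W^\perp)\le C\rho,\qquad R\le C(\|\Delta x\|+\|\Delta q\|+\rho).$$

By Lemma 2.1,

$$\Gamma(\Delta x)+\Gamma'(\Delta q)\le\langle\Delta y,Ax-b\rangle-\langle A^\top y-q,x-x^*\rangle\le\rho R.$$

Proposition 5.1 therefore gives, for every admissible $t$,

$$R\le C_2\Big(\frac\rho t+\frac{\rho R}{t^2\sqrt n}+t\sqrt n\Big),\qquad R\le C_2\,n\rho\,(1+\sqrt nR). \tag{20}$$

The largest admissible $t$ is bounded below by a constant. Using it shows that $\rho\le\sqrt n/C$ implies $R\le C\sqrt n$.

Suppose first that some admissible $t$ has $C_2t\sqrt n\le R/2$, and take the largest such $t$. Then $t\ge R/(C\sqrt n)$, and the first inequality in (20) gives $R^2\le C\sqrt n\rho$. Here $R\ge1/\sqrt n$, so also $R\le Cn\rho$.

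Otherwise $R\le C/\sqrt n$. The second inequality gives $R\le Cn\rho$, and hence $R^2\le C\sqrt n\rho$. This proves (10). □

## 5.4 Proof of Theorem 4.3

Call a $d\times d$ matrix $Z$ *$\beta$-Gaussian* if its density is proportional to $|\det Z|^\beta e^{-\|Z\|_F^2/2}$, where $\beta\in\{0,2\}$.

Suppose that adaptive products have revealed $Z$ on a subspace $\mathcal V$ and $Z^\top$ on a subspace $\mathcal U$, with $Z\mathcal V\subset\mathcal U$. For $\beta=0$, the block $P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}$ is conditionally standard Gaussian. Let

$$\mathcal Y=(Z^\top\mathcal U)^\perp,\qquad\mathcal Y_1=P_{\mathcal V^\perp}\mathcal Y,\qquad Z'=P_{\mathcal U^\perp}Z|_{\mathcal Y_1}.$$

Both subspaces are known. They have dimension $d'=d-\dim\mathcal U$, because $\mathcal Y\cap\mathcal V=\{0\}$. We have

$$Z=Z_0+Z'P_{\mathcal Y_1},\qquad Z_0\mathcal Y=\{0\},\qquad\sigma_{\min}(Z)\le\sigma_{\min}(Z'). \tag{21}$$

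Since $Z\mathcal Y\subset\mathcal U^\perp$, $|\det Z|$ is a known multiple of $|\det Z'|$. So for either $\beta$, the matrix $Z'$ is conditionally $\beta$-Gaussian of order $d'$ and independent of $Z_0$.

**Lemma 5.3.** *Let $Z$ be $\beta$-Gaussian, and let $g\sim N(g_0,I)$ be independent of $Z$. An algorithm that knows $g$ and makes at most $d/2-1$ products with $Z$ or $Z^\top$ outputs $x$ with $\|Zx-g\|\le\varepsilon$ with probability at most $C\varepsilon$.*

*Proof.* Reveal $Zx$ as well, and follow every product $Zv$ by $Z^\top(Zv)$. Then (21) holds with $d'\ge d/2$. For fixed $R$, the event

$$\mathcal S=\{\|Zx-g\|\le\varepsilon,\ \|x\|\le R\}$$

is determined by what has been revealed.

Let $\pi_d(s)=\mathbb P(\sigma_{\min}(Z)\le s)$. The matrix $Z^\top Z$ is Wishart with $d+\beta$ degrees of freedom. Its eigenvalue density [8] gives, as $s\to0$,

$$\pi_d(s)\sim c_\beta\,\frac{((d+\beta-1)/2)!}{(d/2-1)!}\,s^{\beta+1},$$

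where $c_\beta>0$ is absolute and the ratio of factorials is of order $d^{(\beta+1)/2}$. Hence $\pi_{d'}(s)\ge\pi_d(s)/C$ for small $s$, and (21) yields

$$\mathbb P(\mathcal S,\ \sigma_{\min}(Z)\le s)\ge\mathbb P(\mathcal S)\,\pi_d(s)/C.$$

On this event, the left singular vector $u$ belonging to $\sigma_{\min}(Z)$ satisfies $|\langle u,g\rangle|\le\varepsilon+sR$. As $g$ is independent of $Z$, the event has probability at most $\pi_d(s)(\varepsilon+sR)$. Let $s\to0$ and then $R\to\infty$. □

We now reduce both models to this lemma. Let $g\sim N(0,n^{-6}I_m)$ be independent of the other data.

*Assumption 2.* Replace $\hat x_B$ by $\hat x_B+A_B^{-1}g$. The half-normal density has bounded variation. So, given $A$ and $g$, the law of $\hat x$ changes by at most $C\|A_B^{-1}g\|_1$ in total variation. By (F4) this tends to zero in probability.

Reveal $B$, $A_N$, $\hat s$, $g$ and the original $\hat x$. Two products with $A_B$ or $A_B^\top$ then produce the new $b$ and $c$. An output with error $n^{-4}$ solves $A_Bx=g$ with residual at most $2n^{-4}$. After rescaling, Lemma 5.3 with $\beta=0$ bounds the probability of this by $C/n$.

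*Assumption 1.* Write $\xi=\xi^0+g$ with independent Gaussian summands. Let $x^0,y,B,w,p$ refer to the problem with noise $\xi^0$. With probability at least $1-\eta$, Theorem 4.1 gives $\min_B|x_i^0|\ge1/(Cn)$. Applied to small changes of $x_B^0$, it also gives $\|A_B^{-1}\|\le Cn$. Therefore, with probability $1-\eta-o(1)$, the basis remains optimal and

$$x_B^*=x_B^0+f,\qquad f=A_B^{-1}g.$$

Reveal $B$, $p_B$, $\tilde A_N$, $w_B$ and $y$, and put $v=-\tilde A_Nw_N$. We claim that $A_B$ is then Gaussian conditioned on

$$A_Bw_B=v,\qquad A_B^\top y=p_B,$$

and reweighted by $\det(A_B)^2$.

To see this, rotate $v$ and $p_B$ onto the first axes. We are then conditioning on the first row and column of $A_B^{-1}$, and optimality is determined by the revealed data. The density of $A_B^{-1}$ is $|\det A_B|^{2m}$ times the Gaussian density of $A_B$. Its remaining block is a known translate of $A_{22}^{-1}$, where $A_{22}$ is the lower right block of $A_B$. Passing to $A_{22}$ contributes the Jacobian $|\det A_{22}|^{-2(m-1)}$. The constraints make $A_B$ an affine function of $A_{22}$, and $\det A_B$ a known multiple of $\det A_{22}$. This proves the claim.

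Reveal $A_B^\top v$ as well, and apply (21) with $\mathcal V=\mathbb Rw_B$ and $\mathcal U=\operatorname{span}(y,v)$. We get $A_B=Z_0+Z'P_{\mathcal Y_1}$, where $\sqrt nZ'$ is $2$-Gaussian of order at least $m-2$. Finally reveal $Z_0$ and $P_{\mathcal U}g$. The equation $P_{\mathcal U}A_Bf=P_{\mathcal U}g$ determines $f$ modulo $\mathcal Y$, so $Z_0f$ is known. Thus

$$Z'(P_{\mathcal Y_1}f)=P_{\mathcal U^\perp}g-P_{\mathcal U^\perp}Z_0f,$$

and the right side is a shifted Gaussian vector independent of $Z'$.

Each product with $A$ or $A^\top$ can be simulated by one product with $Z'$ or $Z'^\top$, and one more produces $b$. An output with error $n^{-4}$ solves the last system with residual at most $2n^{-4}$. Lemma 5.3 with $\beta=2$ bounds the probability of this by $C/n$. Since $\eta$ is arbitrary, the theorem follows. □

# 6 Conclusions

For noisy Gaussian basis pursuit under Assumption 1, and for Todd's Gaussian linear programs, a method with linear memory finds the optimal basis in $O(n\log n)$ primal-dual iterations when $m$ is proportional to $n$. Up to a logarithm, this is the cost of solving one random linear system, and no matrix-vector method reaches accuracy $n^{-4}$ faster. Continuation deals with the dynamic range of the signal, and the many nearly degenerate coordinates keep the remaining problem well conditioned at coarse scales.

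Three questions remain open: a matching lower bound for moderate accuracy, the corresponding error bound for (1) at every finite $\mu$, and the extension to sub-Gaussian and partial transform matrices.
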